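# Adjoint Matching Can Amplify Approximation Error Exponentially under Every Time Weighting

Claude

*Autonomous unpublished manuscript*

## Abstract

The ensemble controlled-flow filter of Li, Zhao and Li learns its analysis step by adjoint matching, and its error bound keeps the error of the learned control as a residual. We determine how far this residual can be reduced to the best approximation error of the control class, for linear-Gaussian problems with an exact base flow and the population loss.

For every signal-to-noise ratio $\lambda>0$ and all large $m$, we construct a problem with $m$ observations and a geometrically decaying forecast spectrum that defeats every bounded positive-definite time weighting of the loss. For each weighting, some one-parameter class contains a control whose error is exponentially small in $m$, yet training converges to an analysis with total-variation error above $0.99$.

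For convex classes and $\lambda\le1$, the logarithm of the worst-case amplification under the best weighting is of order $m\,e^{-\pi^2/\lambda}$, up to an additive $O(\log(2/\lambda))$. When $\lambda=c/\log m$, the amplification tends to $\sec(c/2\pi)$ if $c<\pi^2$ and is stretched-exponential if $c>\pi^2$.

***Keywords:*** data assimilation, adjoint matching, function approximation, lower bounds, pseudospectra

## 1 Introduction

The analysis step of a filter turns a forecast law $\pi^{\mathrm f}$ into the tilted law $\pi^{\mathrm a}\propto\pi^{\mathrm f}e^{-J}$, where the energy $J$ encodes the observation. The ensemble controlled-flow filter (EnCF) [1] performs this step by steering a diffusion that would otherwise end at $\pi^{\mathrm f}$. The control is trained by adjoint matching [2], a regression whose targets are generated by the current control.

Theorem 4.7 of [1] bounds the one-step error by four terms. One of them is the distance from the learned control to the optimal one. It is left unestimated, because a rate would need both approximation and optimization guarantees. The natural improvement would bound it, once training has converged, by a moderate multiple of the best error available in the control class. Such a bound is plausible when the problem is linear and Gaussian and the observation is weak. One is also free to reweight the loss in time, since this leaves the nonparametric solution unchanged.

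We show that this improvement fails even under all of these favorable conditions, and we locate the point at which it fails. Our contributions concern linear-Gaussian problems with an exact base flow, continuous time and the population loss.

1. **Exponential lower bound.** At any fixed signal-to-noise ratio, the approximation error can be amplified exponentially in the number of observations, whichever bounded time weighting is used. The weighting may be matrix-valued and tailored to the problem. The error appears in the analysis law itself (Theorem 4.2).
2. **Matching upper bounds.** For every convex class of possibly nonlinear controls, an explicit weighting keeps the amplification at most exponential. Another keeps it below a power of the condition number of the forecast covariance (Theorem 4.3).
3. **Sharp threshold.** Bounded amplification ends at $\lambda\log m=\pi^2$. We find its exact limit below the threshold and the order of its logarithm above it (Theorem 4.4).
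4. **Unrestricted controls.** With exact regression over all controls, the same example amplifies the error of a warm start exponentially before training converges (Proposition 4.5).

## 2 Background and related work

Let $(\alpha_\tau,\beta_\tau)$ run smoothly from $(0,1)$ to $(1,0)$, with $\alpha_\tau/\beta_\tau$ having positive derivative on $(0,1)$. Let $p_\tau$ be the density of $\alpha_\tau x+\beta_\tau\xi$ for independent $x\sim\pi^{\mathrm f}$ and $\xi\sim\mathcal N(0,I)$. The memoryless controlled flow of [1, Section 3.3], with its population base drift, is

$$
dZ_\tau=(f+\sigma^2a)\,d\tau+\sigma\,dW_\tau,\qquad f=\frac{\dot\alpha}{\alpha}z+\sigma^2\nabla\log p_\tau,\qquad \sigma^2=\frac{2\beta(\dot\alpha\beta-\dot\beta\alpha)}{\alpha}.
$$

The lean adjoint solves $\dot{\tilde a}=-(\nabla f)^{\mathsf T}\tilde a$ with $\tilde a(1)=\nabla J(Z_1)$. Adjoint matching fits $a$ through the loss $\frac12\mathbb E\int_0^1\sigma^2|a+\tilde a|^2d\tau$, holding the sampled paths and adjoints fixed.

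Over all controls, and under regularity assumptions, the only critical point is the optimal control [2, 3]. Domingo-Enrich and Han [3] explicitly leave finite-dimensional classes outside their analysis. Bounds on the adjoint and its variance are given in [4]. Beyler and Bach [5] point out that stationarity in the parameters is weaker than stationarity in the control. They also insert a positive time weight into the loss for numerical stability. This is the kind of weighting studied here. Their separate weighting of the control cost changes the target law and is not considered. None of these works bounds the error of a restricted fixed point by the approximation error.

The corresponding question for Galerkin methods is answered by Céa's lemma [6]. For temporal-difference learning, there are divergence examples [7], on-policy error bounds [8] and off-policy fixed points with arbitrarily large error [9]. Our examples are on-policy.

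The proofs borrow four classical ideas:

- Triangular Toeplitz matrices have geometric approximate eigenvectors, which cause transient growth [10, 11].
- Triangular truncation costs a logarithm, in the sharp form given by Gohberg and Krein [12].
- Exponential weights damp Volterra operators [13].
- An operator can be measured by the largest angle through which it turns a vector [14].

Our contribution is to identify adjoint matching with a Galerkin method for a Cholesky factor of the Hessian of the control problem, and to derive matching bounds that cover all weightings.

## 3 Adjoint matching in a restricted class

In this section we put the linear-Gaussian analysis step in a normal form, define the amplification factor, and express training through a single operator. We write $|\cdot|$ for the Euclidean norm. Unless stated otherwise, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2=L^2((0,\infty);\mathbb R^n)$ or its complexification, and $\|\cdot\|$ also denotes operator norms.

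### 3.1 Linear-Gaussian analysis steps

Let $\pi^{\mathrm f}=\mathcal N(0,C)$ on $\mathbb R^n$ with $C\succ0$, and let $J(x)=\frac12|y-Ax|^2$ with $A\in\mathbb R^{m\times n}$. Put

$$G=AC^{1/2},\qquad \Lambda=G^{\mathsf T}G.$$

We call this an **$(m,\lambda)$-problem** if the signal-to-noise ratio $\|\Lambda\|$ is at most $\lambda$. The observation then reduces the variance in each direction by a factor of at most $1+\lambda$.

Introduce

$$
s=\frac{\alpha^2}{\beta^2},\qquad \Sigma_s=(I+sC)^{-1},\qquad B_s=C^{1/2}\Sigma_s,\qquad X_s=\frac{\alpha}{\beta^2}B_sZ_\tau,\qquad v=\frac{\beta^2}{\alpha}a.
$$

Then $\dot\Sigma_s=-B_s^2$ and $\sigma^2d\tau=(\beta^4/\alpha^2)\,ds$. Since $\nabla\log p_\tau(z)=-\beta^{-2}\Sigma_sz$, Itô's formula gives, for a new Brownian motion $W$,

$$
dX_s=B_s(v\,ds+dW_s),\qquad X_0=0,\qquad X_\infty=C^{-1/2}Z_1. \tag{1}
$$

The lean adjoint becomes $(\beta^2/\alpha)\tilde a=B_sG^{\mathsf T}(GX_\infty-y)$. The schedule has dropped out.

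A feedback $v(x,s)$ is *admissible* if (1) is well posed and $\mathbb E^v\int|v|^2ds<\infty$. Write

$$\|g\|_v^2=\mathbb E^v\int_0^\infty|g(X_s,s)|^2ds.$$

If $v^\star$ is the optimal control, the control residual of [1] equals $\frac12\|v-v^\star\|_v$. By the Girsanov and Pinsker inequalities it bounds the total-variation error of the analysis.

### 3.2 The amplification factor

A **weight** is a bounded measurable family $\Omega=(\Omega_s)_{s>0}$ of symmetric positive-definite matrices. The weighted loss of a candidate $v'$ on paths generated by $v$ is

$$
\mathcal L_\Omega(v';v)=\frac12\,\mathbb E^v\int_0^\infty\Big|\Omega_s^{1/2}\big[v'(X_s,s)+B_sG^{\mathsf T}(GX_\infty-y)\big]\Big|^2ds.
$$

EnCF uses $\Omega=I$.

**Definition 3.1 (Amplification factor).** A control $v$ is a *fixed point* in a class $\mathcal U$ of admissible controls if it minimizes $\mathcal L_\Omega(\cdot\,;v)$ over $\mathcal U$. For a given problem, $\Gamma(\Omega)\in[1,\infty]$ is the least constant such that

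$$
\|v-v^\star\|_v\le\Gamma(\Omega)\inf_{v'\in\mathcal U}\|v'-v^\star\|_v
$$

for every convex class $\mathcal U$ and every fixed point $v\in\mathcal U$. We set

$$
\mathcal G(m,\lambda)=\sup_{(m,\lambda)\text{-problems}}\ \inf_\Omega\ \Gamma(\Omega).
$$

Thus the weight is chosen with full knowledge of the problem. For a parametric class $\{v_\theta\}$, *gradient training* means the flow $\dot\theta=-\partial_{\theta'}\mathcal L_\Omega(v_{\theta'};v_\theta)|_{\theta'=\theta}$.

### 3.3 The error operator

Let $N_s=(I+G\Sigma_sG^{\mathsf T})^{-1}$ and $H_s=G^{\mathsf T}N_sG$. Then

$$\dot N=NGB^2G^{\mathsf T}N,\qquad \dot H=HB^2H,\qquad H_\infty=\Lambda.$$

A Gaussian integral evaluates the optimal control as

$$v^\star(x,s)=-B_sG^{\mathsf T}N_s(Gx-y).$$

Define the isometry $U:\mathbb R^n\to L^2$ and the operator $F$ on $L^2$ by

$$
(Ux)(s)=B_sx,\qquad (Fe)(s)=e(s)+B_s\int_s^\infty H_tB_te(t)\,dt. \tag{2}
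$$

The operator $F-I$ is a Hilbert–Schmidt Volterra operator. It is therefore compact, and the spectrum of $F$ is $\{1\}$. Note that $F$ does not depend on $y$.

**Lemma 3.2 (Error operator).**

(a) *Let $v$ be admissible, let $e=v-v^\star$, and let $\|g\|_v<\infty$. With $e$ and $g$ evaluated along the path,*
$$\partial_\theta\mathcal L_\Omega(v+\theta g;v)\big|_{\theta=0}=\mathbb E^v\langle g,\Omega Fe\rangle.$$

(b) *$FF^*=I+U\Lambda U^*$. In particular, $\|F^*e\|\ge\|e\|$ for all $e$, and $\|F\|\le\sqrt{1+\lambda}$.*

(c) *For deterministic $e\in L^2$, the control $v^\star+e$ produces a translate of $\pi^{\mathrm a}$. The Mahalanobis length $d(e)$ of the translation satisfies*
$$|U^*Fe|/\sqrt{1+\lambda}\le d(e)\le\|e\|.$$
*If $d(e)\ge6$, the total-variation error exceeds $0.99$.*

*Proof.* (a) The process $P_s=G^{\mathsf T}N_s(GX_s-y)$ satisfies $dP_s=H_sB_s(e\,ds+dW_s)$. Hence the regression residual is

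$$
v+B_sP_\infty=e+B_s(P_\infty-P_s)=(Fe)(s)+B_s\int_s^\infty H_tB_t\,dW_t. \tag{3}
$$

The last term has mean zero given the path up to time $s$.

(b) With $E_s=\int_0^sB_te(t)\,dt$, we have $F^*e=e+BHE$. Therefore $|F^*e|^2=|e|^2+\frac{d}{ds}(E^{\mathsf T}HE)$. Integrate and use $E_\infty=U^*e$.

(c) Drive the flows for $v^\star+e$ and $v^\star$ with the same noise. Their difference $\Delta_s$ is deterministic and satisfies $\dot\Delta=Bw$, where $w=e-BH\Delta$. Thus $F^*w=e$ and $\Delta_\infty=U^*w$. By (b), $U^*Fe=(I+\Lambda)\Delta_\infty$.

The analysis precision in these coordinates is $I+\Lambda$, so $d(e)=|(I+\Lambda)^{-1/2}U^*Fe|$. This gives the lower bound. The upper bound is data processing for relative entropy. Finally, the total-variation error equals $\mathbb P(|\mathcal N(0,1)|\le d(e)/2)$. ∎

The operator $I+U\Lambda U^*$ is the Hessian of the control objective in open-loop variables, and its condition number is at most $1+\lambda$. Adjoint matching works with its triangular factor $F$. For small $\lambda$ this factor nearly preserves lengths, but it can still turn vectors through large angles.

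## 4 Theory

We first construct an approximate eigenvector of $F$ whose eigenvalue lies in the left half-plane, and deduce the lower bound. We then bound the turning angle of $F$ from above and combine the two estimates. The last subsection treats unrestricted controls and repeated assimilation cycles. Throughout,

$$
\ell=\log(1+\lambda),\qquad r_\lambda=\tanh\frac{\pi^2}{2\ell}<1.
$$

### 4.1 The exponential lower bound

Take $n=m$ and $C=\operatorname{diag}(1,\kappa^{-1},\dots,\kappa^{1-m})$, with coordinates indexed by $j=0,\dots,m-1$. The substitution

$$
e_j(s)=(B_s)_{jj}\,g_j\big((\Sigma_s)_{jj}\big) \tag{4}
$$

identifies $L^2$ isometrically with $m$ copies of $L^2(0,1)$. In these variables $(U^*g)_j=\int_0^1g_j$.

For an angle $\vartheta\in(0,\pi/2]$, set

$$
r=\tanh\frac{\pi\vartheta}{\ell},\qquad h=e^{\ell/2}-1,\qquad \gamma=\frac2\ell\int_0^{\ell/2}\frac{dt}{e^{t+i\vartheta}-1},\qquad \zeta=1+\frac1\gamma.
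$$

Here $\gamma\ne0$ because its imaginary part is negative. Define

$$
\psi(x)=(1+hx)^\gamma,\qquad \Psi_j=\frac{\sqrt{1-r^2}}{r}\,(ir)^j\,\psi.
$$

The integrand defining $\gamma$ is the derivative of $\log(e^{i\vartheta}-e^{-t})$. Hence

$$
\psi(1)=1+\frac{h}{(1+h)(e^{i\vartheta}-1)}. \tag{5}
$$

**Lemma 4.1 (Approximate eigenvector).** *Fix $\lambda>0$, $\vartheta\in(0,\pi/2]$, $\rho\in(r,1)$ and $\epsilon_0>0$. There is $\kappa>1$, independent of $m$, with the following property. For every $m$ there are an $(m,\lambda)$-problem with the covariance above and a complex $\Phi\in L^2$ such that*

$$
\|\Phi-\Psi\|\le\epsilon_0,\qquad \|F\Phi-\zeta\Phi\|\le2\sqrt{1+\lambda}\,\rho^{m-1}\|\psi\|_{L^2(0,1)}.
$$

The proof is in Appendix A.1. For large $\kappa$ the flow resolves the coordinates one after another, and $F$ behaves like the Cholesky factor of $I+\Lambda$. We choose this factor to be Toeplitz, with a symbol whose modulus stays in $[1,\sqrt{1+\lambda}]$ while its argument is unbounded.

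**Theorem 4.2 (Exponential amplification under every weight).** *Fix $\lambda>0$ and $\rho\in(r_\lambda,1)$. There is $\kappa>1$ such that, whenever*

$$\varepsilon:=28(1+\lambda)\rho^{m-1}\le1,$$

*some $(m,\lambda)$-problem with $C=\operatorname{diag}(1,\kappa^{-1},\dots,\kappa^{1-m})$ has the following property. For every weight $\Omega$ there is an affine class $\{v_\theta:\theta\in\mathbb R\}$ such that:*

1. *The difference $v_0-v^\star$ is deterministic and has norm $\varepsilon$. In particular, $v_0$ has total-variation error at most $\varepsilon/2$.*
2. *The class has exactly one fixed point, and gradient training converges to it from every initial parameter.*
3. *The analysis at this fixed point has total-variation error greater than $0.99$.*

*Moreover, $\Gamma(\Omega)\ge6/\varepsilon$ for every weight $\Omega$.*

*Proof.* **Step 1: the approximate eigenvector moves the analysis.** Take $\vartheta=\pi/2$, so that $r=r_\lambda$. For $t\ge0$, the points $1/(ie^t-1)$ lie on the circle $|w+\frac12|=\frac12$ and have modulus at most $1/\sqrt2$. Their average $\gamma$ lies strictly inside that circle. Consequently

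$$\operatorname{Re}\zeta<0,\qquad |\gamma|\le1/\sqrt2,\qquad |\psi|\le1.$$

Using (5),

$$
\Big|\zeta\int_0^1\psi\Big|=\Big|\frac{(1+h)\psi(1)-1}{h\gamma}\Big|=\frac1{\sqrt2\,|\gamma|}\ge1.
$$

Pair each odd index $j$ with $j-1$. For every real $\xi$, this gives

$$
\big|\operatorname{Re}(e^{i\xi}\zeta U^*\Psi)\big|^2\ge\frac{1-r^2}{r^2}\sum_{j<m,\ j\text{ odd}}r^{2j}\ge\frac{1-r^{2(m-1)}}2\ge0.49.
$$

Apply Lemma 4.1 with $\epsilon_0=0.1/|\zeta|$, and put $\delta=\sqrt{1+\lambda}\,\rho^{m-1}\le1/28$. Since $0.7-0.1-2\delta>\frac12$,

$$
\|F\Phi-\zeta\Phi\|\le2\delta,\qquad |U^*F\operatorname{Re}\Phi|\ge\tfrac12,\qquad |U^*F\operatorname{Im}\Phi|\ge\tfrac12. \tag{6}
$$

**Step 2: every weight has a nearly flat direction.** Let $q(\phi)=\langle\Omega\phi,F\phi\rangle$, and write $\Phi=\phi_1+i\phi_2$ with $\phi_1,\phi_2$ real. By symmetry of $\Omega$,

$$
\langle\Omega\phi_1,\operatorname{Re}(\zeta\Phi)\rangle+\langle\Omega\phi_2,\operatorname{Im}(\zeta\Phi)\rangle=\operatorname{Re}\zeta\,\big(\langle\Omega\phi_1,\phi_1\rangle+\langle\Omega\phi_2,\phi_2\rangle\big)\le0.
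$$

One term on the left is nonpositive. By (6), the corresponding $\phi\in\{\phi_1,\phi_2\}$ satisfies $q(\phi)\le2\delta\|\Omega\phi\|$. We claim that $\phi$ can be chosen with

$$
0<q(\phi)\le2\delta\|\Omega\phi\|,\qquad |U^*F\phi|\ge\tfrac12. \tag{7}
$$

Only the case $q(\phi)\le0$ needs an argument. Choose a set of times of positive measure on which $\Omega_s$ is uniformly positive. Take an infinite orthonormal sequence supported on this set and lying in $\ker U^*F$, which has finite codimension. Since $F-I$ is compact, some member $\phi'$ of the sequence has $q(\phi')>0$.

The quadratic $t\mapsto q(\phi+t\phi')$ then has a largest real root $t_0$. Also $\phi+t_0\phi'\neq0$, because $U^*F\phi\ne0$. For $t$ slightly above $t_0$, the vector $\phi+t\phi'$ satisfies (7).

**Step 3: the class.** Put $\chi=F^*\Omega\phi/\|F^*\Omega\phi\|$ and

$$v_\theta=v^\star+\varepsilon\chi+\theta\phi.$$

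Claim 1 is immediate. By Lemma 3.2(a), gradient training is

$$\dot\theta=-q(\phi)\,\theta-\varepsilon\|F^*\Omega\phi\|.$$

The loss is a strictly convex quadratic in the candidate parameter, so the fixed points are exactly the zeros of the right side. As $q(\phi)>0$, claim 2 follows.

By Lemma 3.2(b) and (7), the zero satisfies $|\theta_\infty|\ge\varepsilon/(2\delta)=14\sqrt{1+\lambda}$. The length $d$ is a seminorm, so Lemma 3.2(c) gives

$$
\|\varepsilon\chi+\theta_\infty\phi\|\ge d(\varepsilon\chi+\theta_\infty\phi)\ge\frac{|\theta_\infty|}{2\sqrt{1+\lambda}}-\varepsilon\ge6.
$$

This proves claim 3 and the bound on $\Gamma(\Omega)$. ∎

The failure is caused by the training rule. On this class, the control objective of [1] equals $\frac12\|v_\theta-v^\star\|^2$ plus a constant. Minimizing it directly would give total-variation error at most $\varepsilon/2$.

### 4.2 Upper bounds for convex classes

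The next theorem shows that the exponential growth in Theorem 4.2 is the worst possible. For $L>0$, define

$$\Theta(L)=\frac{\lambda}{2\pi}\log(1+36L).$$

**Theorem 4.3 (Quasi-optimality).** *Every $(m,\lambda)$-problem satisfies the following.*

1. *If $\Theta(m)<\pi/2$, then $\Gamma(I)\le\sec\Theta(m)$.*
2. *If $\Theta(L)<\pi/2$, some scalar weight has $\Gamma(\Omega)\le e^{2m/L}\sec\Theta(L)$.*
3. *Some scalar weight has $\Gamma(\Omega)\le2e^\lambda\operatorname{cond}(C)^{\lambda/4}$.*

*Proof.* **Step 1: switching the observation on gradually.** For $\mu\in[0,1]$, let $F_\mu$ and $N^\mu$ be defined with $\sqrt\mu\,G$ in place of $G$. Then $F_0=I$ and $F_1=F$. Put

$$
V_s=N^\mu_sGB_s,\qquad (T_\mu e)(s)=V_s^{\mathsf T}\int_s^\infty V_te(t)\,dt.
$$

Since $\dot N^\mu=\mu VV^{\mathsf T}$, the kernel of $F_\mu T_\mu$ at $s<t$ is

$$
B_sG^{\mathsf T}\Big(N_s^\mu+\int_s^t\dot N^\mu\Big)V_t=B_sG^{\mathsf T}(N^\mu_t)^2GB_t.
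$$

Because $\partial_\mu(\mu N^\mu)=(N^\mu)^2$, this shows that $\partial_\mu F_\mu=F_\mu T_\mu$. We also have

$$
\int_0^\infty VV^{\mathsf T}ds=GG^{\mathsf T}(I+\mu GG^{\mathsf T})^{-1}\preceq\lambda I,\qquad \|V_s\|_{\mathrm{HS}}\le\|GB_s\|_{\mathrm{HS}}. \tag{8}
$$

**Step 2: from angles to errors.** Let $M(s)\ge1$ be a bounded scalar function, and take $\Omega=M^2I$. Suppose that, for some real $b$ and some $\Theta<\pi/2$,

$$
\|MT_\mu M^{-1}-bI\|\le\Theta\qquad(0\le\mu\le1). \tag{9}
$$

We show that $\Gamma(\Omega)\le(\sup M)\sec\Theta$.

Let $v$ be a fixed point in a convex class. Work in the real Hilbert space of square-integrable processes under the law of $v$. Our operators act on it pathwise, with the same norms.

Put $\tilde F_\mu=MF_\mu M^{-1}$. For $g\ne0$, the curve $g_\mu=\tilde F_\mu^{-1}g$ solves $\partial_\mu g_\mu=-MT_\mu M^{-1}g_\mu$. Multiples of the identity do not change its direction. By (9), the unit vector $g_\mu/\|g_\mu\|$ therefore moves with speed at most $\Theta$. It follows that

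$$\langle x,\tilde F_1x\rangle\ge\cos\Theta\,\|x\|\,\|\tilde F_1x\|\qquad\text{for all }x.$$

Take $x=M(v-v^\star)$ and $x'=M(v'-v^\star)$, where $v'$ is any member of the class with $\|v'\|_v<\infty$. Convexity and Lemma 3.2(a) give $\langle x'-x,\tilde F_1x\rangle\ge0$. By Cauchy–Schwarz, $\cos\Theta\,\|x\|\le\|x'\|$, which is the required bound.

**Step 3: the three weights.** We use the following truncation estimate, proved in Appendix A.2. Suppose that on some interval $\int VV^{\mathsf T}\preceq\lambda I$ and $\int\|V\|_{\mathrm{HS}}^2\le\lambda L$. Then the operator $T$ with kernel $\mathbf 1_{s<t}V_s^{\mathsf T}V_t$ on that interval satisfies

$$
\|T-b_LI\|\le\Theta(L),\qquad b_L=\tfrac\lambda4\min(1,L). \tag{10}
$$

Define the clock $\iota(s)=\lambda^{-1}\int_0^s\|GB_t\|^2_{\mathrm{HS}}\,dt$. It satisfies $\iota(\infty)=\operatorname{Tr}\Lambda/\lambda\le m$. Claim 1 follows from (8) and (10) with $M=1$ and $L=m$.

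For claim 2, take $M=e^{2\iota/L}$. Draw $L'$ from the gamma law with shape $2$ and mean $L$. Cut the $\iota$-axis by a uniformly shifted grid of mesh $L'$. Two points at distance $x$ share a cell with probability

$$\mathbb E(1-x/L')_+=e^{-2x/L}.$$

Hence $MT_\mu M^{-1}$ is the expectation of the block-diagonal part of $T_\mu$ for this random partition. Each block satisfies (10) with parameter $L'$. Since $\Theta(\cdot)$ is concave, (9) holds with $b=\mathbb Eb_{L'}$ and $\Theta=\Theta(L)$.

For claim 3, take $M(s)=\exp(\lambda\int_0^s\|B_t\|^2dt)$. The kernel of $MT_\mu M^{-1}$ is bounded in norm by $\lambda\|B_s\|\|B_t\|M(s)/M(t)$. In the time variable $\int_0^s\|B_t\|^2dt$, this bound is a one-sided convolution with $\lambda e^{-\lambda x}$. Thus (9) holds with $b=0$ and $\Theta=1$, and $\sec1<2$.

Finally, $\|B_s\|^2$ is the maximum of $c/(1+sc)^2\le1/(4s)$ over the eigenvalues $c$ of $C$. Splitting its integral at $1/c_{\max}$ and $1/c_{\min}$ gives

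$$\int_0^\infty\|B_s\|^2ds\le\tfrac12+\tfrac14\log\operatorname{cond}(C)+\tfrac12.\qquad∎$$

In Theorem 4.2, $\operatorname{cond}(C)=\kappa^{m-1}$ with $\kappa$ fixed. A positive power of the condition number in claim 3 is therefore unavoidable for every $\lambda>0$.

### 4.3 The sharp threshold

**Theorem 4.4 (Worst-case amplification).** *For each fixed $\lambda>0$, $\log\mathcal G(m,\lambda)\asymp m$ as $m\to\infty$. For all $m\ge1$ and $0<\lambda\le1$,*

$$
\frac1{56}\exp\Big(\frac{m-1}{70}\,e^{-\pi^2/\lambda}\Big)\le\mathcal G(m,\lambda)\le\frac{10}\lambda\exp\Big(145\,m\,e^{-\pi^2/\lambda}\Big). \tag{11}
$$

*If $\lambda=c/\log m$ with $c>0$ fixed and $m\to\infty$, then*

$$
\mathcal G(m,\lambda)\to\sec\frac{c}{2\pi}\quad\text{for }c<\pi^2,\qquad \log\mathcal G(m,\lambda)\asymp m^{1-\pi^2/c}\quad\text{for }c>\pi^2.
$$

*Proof.* Let $\rho\downarrow r_\lambda$ in Theorem 4.2, and use $\Gamma\ge1$ when $\varepsilon>1$. This gives

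$$\mathcal G(m,\lambda)\ge\frac{r_\lambda^{1-m}}{28(1+\lambda)}.$$

Together with Theorem 4.3(2), this proves the first assertion. Since $1/\ell\le1/\lambda+1/2$,

$$-\log r_\lambda\ge2e^{-\pi^2/\ell}\ge\tfrac1{70}e^{-\pi^2/\lambda},$$

which proves the left side of (11). For the right side, take $L=(e^{\pi^2/\lambda}-1)/72$ in Theorem 4.3(2) and note that $\Theta(L)\le\pi/2-0.11\lambda$. The case $c>\pi^2$ follows from (11).

Now let $c<\pi^2$. Theorem 4.3(1) gives $\limsup\mathcal G\le\sec(c/2\pi)$. For the converse, fix $0<\vartheta<c/2\pi$. Then $1-r=m^{-2\pi\vartheta/c+o(1)}$, so $r\to1$ and $r^m\to0$. Also $\zeta\to e^{i\vartheta}$, and $\psi\to1$ uniformly.

Apply Lemma 4.1 with $\rho=\sqrt r$ and $\epsilon_0=1/m$. The vectors $\phi_\xi=\operatorname{Re}(e^{i\xi}\Phi)$ satisfy, uniformly in $\xi$,

$$
\|\phi_\xi\|^2\to\tfrac12,\qquad \|F\phi_\xi-\phi_{\xi+\vartheta}\|\to0.
$$

Given a weight $\Omega$, choose $\xi$ to maximize $\langle\Omega\phi_\xi,\phi_\xi\rangle$. Then $\langle\Omega\phi_\xi,\phi_{\xi+\pi/2}\rangle=0$. Let $\phi$ and $\chi$ be the unit vectors along $\phi_\xi$ and $F^*\Omega\phi_\xi$. We have

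$$F(\phi_\xi-\cos\vartheta\,\phi_{\xi-\vartheta})=\sin\vartheta\,\phi_{\xi+\pi/2}+o(1).$$

Pair this identity with $\Omega\phi_\xi$ and use $\|F^*\Omega\phi_\xi\|\ge\|\Omega\phi_\xi\|$. It follows that $b=\langle\chi,\phi\rangle$ satisfies $|b|\le\cos\vartheta+o(1)$, uniformly in $\Omega$.

By Lemma 3.2(a), the class $\{v^\star-b\chi+\theta\phi:\theta\in\mathbb R\}$ has a fixed point at $\theta=1$. Its error is $\sqrt{1-b^2}$, while the best error in the class is $|b|\sqrt{1-b^2}$. Hence $\Gamma(\Omega)\ge1/|b|\ge\sec\vartheta-o(1)$. Let $\vartheta\uparrow c/2\pi$. ∎

Below the threshold, the unweighted loss of EnCF is therefore asymptotically optimal in the worst case. Above it, no weight keeps the amplification polynomial in $m$.

### 4.4 Unrestricted controls and multi-step errors

Let $\mathsf R(v)$ minimize $\mathcal L_\Omega(\cdot\,;v)$ over all feedback controls. It is a conditional expectation and does not depend on $\Omega$. Consider the damped iteration

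$$v^{k+1}=(1-\eta)v^k+\eta\,\mathsf R(v^k),\qquad 0<\eta\le1.$$

**Proposition 4.5 (Amplification of a warm start).** *There is a constant $K_\lambda$, depending only on $\lambda$, such that the following holds for the problem of Theorem 4.2. For every $\eta\in(0,1]$ there is an initial control within $K_\lambda\varepsilon$ of $v^\star$ whose iterates converge to $v^\star$, although one of them has total-variation error greater than $0.99$.*

*Proof.* For deterministic $e$, (3) gives $\mathsf R(v^\star+e)=v^\star+e-Fe$. Deterministic errors therefore evolve by $e^{k+1}=(I-\eta F)e^k$. They tend to zero, since the spectral radius of $I-\eta F$ is $1-\eta$. With $w=F\Phi-\zeta\Phi$, the Neumann series gives

$$
\Phi=\eta\sum_{k\ge0}(1-\eta\zeta)^{-k-1}(I-\eta F)^kw.
$$

The moduli of the scalar coefficients sum to at most $K_\lambda:=1/|\operatorname{Re}\zeta|$. By (6), $|U^*F\Phi|\ge1/\sqrt2$. Hence some $k$ and some $w'\in\{\operatorname{Re}w,\operatorname{Im}w\}$ satisfy

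$$|U^*F(I-\eta F)^kw'|\ge\frac1{2K_\lambda}.$$

Take $e^0=12K_\lambda\sqrt{1+\lambda}\,w'$. Then $\|e^0\|\le K_\lambda\varepsilon$, and $d(e^k)\ge6$ by Lemma 3.2(c). ∎

Filter stability does not remove the error of Theorem 4.2. Let the states at successive cycles be independent draws from $\mathcal N(0,C)$. The exact filter forgets its initial law in one step, so [1, Assumption 4.8] holds with any rate. Since $F$ does not depend on $y$, the same $\chi$, $\phi$ and $\theta_\infty$ apply at every cycle. The trained filter then has error above $0.99$ at all times, while the parameter $\theta=0$ has error at most $\varepsilon/2$ at all times.

## 5 Discussion

These results are consistent with the error decomposition of [1] and show how far its control term can be sharpened. In linear-Gaussian problems with convex classes, that term is at most a constant times the approximation error when $\lambda\log m\le c<\pi^2$ and $m$ is large. At any fixed $\lambda$, even an exponentially accurate class and globally convergent training do not guarantee an accurate analysis.

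The lower bound is a worst-case statement. The class in Theorem 4.2 depends on the weight, and the exponential rate is very small for weak observations. We make no claim that the convolutional networks used in [1] realize it. Our upper bounds do not cover nonconvex classes or non-Gaussian problems.

The example needs a forecast with many separated scales, together with an observation that couples them. By Theorem 4.3(3), whitening a Gaussian forecast before running the flow, and then weighting the loss, reduces the amplification to at most $2e^\lambda$ in every dimension. Whether a comparable preconditioning exists for multimodal forecasts remains open.

## Appendix A Deferred proofs

### A.1 Proof of Lemma 4.1

**The observation.** On the unit disc, let

$$
\nu(z)=\exp\Big(\frac\ell4+\frac\ell\pi\arctan z\Big)=\sum_{d\ge0}\nu_dz^d.
$$

The coefficients are real, $\nu_0^2=1+h$, and $\nu(ir)=\nu_0e^{i\vartheta}$. Since $|\operatorname{Re}\arctan z|<\pi/4$, we have $1<|\nu|<\sqrt{1+\lambda}$.

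Let $R$ be the $m\times m$ upper-triangular matrix with entries $R_{jk}=\nu_{k-j}$. It is $\nu$ evaluated at the nilpotent shift. Von Neumann's inequality, applied to $\nu$ and $1/\nu$, gives $\|R\|\le\sqrt{1+\lambda}$ and $\|R^{-1}\|\le1$. Thus

$$\Lambda=RR^{\mathsf T}-I$$

satisfies $0\preceq\Lambda\preceq\lambda I$. Take $G=\Lambda^{1/2}$ and $A=GC^{-1/2}$.

**The limit $\kappa\to\infty$.** In the variables (4), the $(j,k)$ block of $F-I$ has kernel

$$
\mathbf 1\{s_k(x')>s_j(x)\}\,(H_{s_k(x')})_{jk},\qquad s_j(x)=\kappa^j\,\frac{1-x}{x}. \tag{12}
$$

The indicator tends to $1$ if $k>j$ and to $0$ if $k<j$. For $k=j$ it equals $\mathbf 1\{x'<x\}$. For fixed $x'$, the matrix $\Sigma_{s_k(x')}$ tends to $\operatorname{diag}(0,\dots,0,x',1,\dots,1)$, with $x'$ in position $k$. This convergence is in operator norm and is uniform in $k$ and $m$.

By the resolvent identity, the map $\Sigma\mapsto H=G^{\mathsf T}(I+G\Sigma G^{\mathsf T})^{-1}G$ is $\lambda^2$-Lipschitz on positive semidefinite matrices. We evaluate it at the limit.

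For $x'=0$, Woodbury's identity shows that the block of $I+H$ indexed by $0,\dots,k$ is the corresponding Schur complement of $I+\Lambda=RR^{\mathsf T}$. This complement equals $R'R'^{\mathsf T}$, where $R'$ is the leading block of $R$ with the same indices. Hence $H_{jk}=\nu_0\nu_{k-j}-\delta_{jk}$ for $j\le k$, and in particular $H_{kk}=h$. For $x'>0$, the Sherman–Morrison formula divides column $k$ of $H$ by $1+hx'$.

The limiting operator is therefore

$$
(F_\infty g)_j(x)=g_j(x)+\int_0^x\frac{h\,g_j(x')}{1+hx'}\,dx'+\sum_{k>j}\nu_{k-j}\,\omega(g_k),\qquad \omega(g)=\nu_0\int_0^1\frac{g(x')}{1+hx'}\,dx'. \tag{13}
$$

The functional $\omega$ has norm $1$ on $L^2(0,1)$.

**Uniform convergence in a weighted norm.** Let $\|g\|_\rho^2=\sum_j\rho^{-2j}\|g_j\|^2$ and $D=F-F_\infty$. For $d\in\mathbb Z$, let $\epsilon_d(\kappa)$ be the supremum, over $m$ and $j$, of the norm of the $(j,j+d)$ block of $D$.

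The kernels (12) are bounded by $\lambda$. Dominated convergence thus gives $\epsilon_d(\kappa)\to0$ for each $d$, and $\epsilon_d\le2\lambda$.

For $d<0$, the indicator in (12) vanishes unless $(1-x')/x'>\kappa^{|d|/2}$ or $(1-x)/x<\kappa^{-|d|/2}$. These conditions define a set of measure at most $2\kappa^{-|d|/2}$, so $\epsilon_d\le\sqrt2\lambda\kappa^{-|d|/4}$. Consequently, for every $\rho\in(0,1)$,

$$
\|D\|_\rho\le\sum_{d\in\mathbb Z}\rho^d\epsilon_d(\kappa)\longrightarrow0\qquad(\kappa\to\infty), \tag{14}
$$

uniformly in $m$.

**The infinite model.** Let $F_{\mathbb Z}$ be given by (13) with indices in $\mathbb Z$. It maps the sequence $(z^jg)_j$ to $(z^j\mathcal F(z)g)_j$, where

$$
(\mathcal F(z)g)(x)=g(x)+\int_0^x\frac{h\,g(x')}{1+hx'}\,dx'+(\nu(z)-\nu_0)\,\omega(g).
$$

For $g=\psi$, the integral equals $(\psi(x)-1)/\gamma$. By (5), $(\nu(ir)-\nu_0)\,\omega(\psi)=1/\gamma$. Thus $\mathcal F(ir)\psi=\zeta\psi$. The sequence $\Psi$, extended to all $j\in\mathbb Z$, satisfies $F_{\mathbb Z}\Psi=\zeta\Psi$ entry by entry.

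Conversely, differentiating $\mathcal F(z)g=\zeta g$ shows that $g$ is a multiple of $\psi$. If $g\neq0$, this forces $\nu(z)=\nu(ir)$. Since $\mathcal F(z)-I$ is compact and $\zeta\ne1$, the operator $\mathcal F(z)-\zeta$ is invertible at every other $z$ in the disc.

The exceptional points are isolated. Decreasing $\rho$ within $(r,1)$ only strengthens the lemma, so we may assume that none lies on $|z|=\rho$. By Fourier series, $F_{\mathbb Z}-\zeta$ then has an inverse $S$ that is bounded in $\|\cdot\|_\rho$.

**Truncation and correction.** Let $\Pi$ restrict a sequence to the indices $0,\dots,m-1$. The operator (13) is upper triangular, and convolution by $(\nu_d)$ has norm at most $\sqrt{1+\lambda}$. Hence

$$
\|F_\infty\Pi g-\Pi F_{\mathbb Z}g\|\le\sqrt{1+\lambda}\,\Big(\sum_{k\ge m}\|g_k\|^2\Big)^{1/2}. \tag{15}
$$

Because $r<\rho$, the norm $\|\Pi\Psi\|_\rho$ is bounded uniformly in $m$. Extend finite sequences by zero. By (14), for large $\kappa$ the equation

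$$w=-D\,\Pi(\Psi+Sw)$$

has a solution by contraction, and $\|w\|_\rho\to0$ uniformly in $m$ as $\kappa\to\infty$. Fix $\kappa$ so that $\|Sw\|_\rho\le\min(\epsilon_0,\|\psi\|)$ for all $m$.

Put $g=\Psi+Sw$ and $\Phi=\Pi g$. Then $\|\Phi-\Pi\Psi\|\le\epsilon_0$. Since $(F_{\mathbb Z}-\zeta)g=w$ and $D\Phi=-w$,

$$(F-\zeta)\Phi=F_\infty\Pi g-\Pi F_{\mathbb Z}g.$$

By (15), the norm of this vector is at most

$$\sqrt{1+\lambda}\,\big(r^{m-1}\|\psi\|+\rho^m\|Sw\|_\rho\big)\le2\sqrt{1+\lambda}\,\rho^{m-1}\|\psi\|.\qquad∎$$

### A.2 Proof of the truncation estimate (10)

The main step is an inequality of Gohberg and Krein [12], whose short proof we include.

The operator $K=T+T^*$ has kernel $V_s^{\mathsf T}V_t$ and is positive semidefinite. Its eigenvalues $\lambda_1\ge\lambda_2\ge\dots$ are at most $\lambda$ and sum to at most $\lambda L$. In particular, $\|K/2-b_LI\|\le b_L$.

It remains to bound the skew part $T'=(T-T^*)/2$. For a complex unit vector $e$,

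$$\langle e,iT'e\rangle=\operatorname{Tr}(KQ),\qquad Q(t,s)=\tfrac i2\operatorname{sgn}(t-s)\,e(t)e(s)^*.$$

The self-adjoint operator $Q$ vanishes on the orthogonal complement of the functions $g(s)e(s)$ with $g$ scalar. On those functions, the change of variable $x=\int^s|e|^2$ identifies it with the kernel $\frac i2\operatorname{sgn}(x-x')$ on $L^2(0,1)$. This kernel has eigenfunctions $e^{i\pi(2k-1)x}$ and eigenvalues $1/(\pi(2k-1))$, for $k\in\mathbb Z$. Ky Fan's maximum principle, applied to $\pm Q$, gives

$$
\|T'\|\le\frac1\pi\sum_{k\ge1}\frac{\lambda_k}{2k-1}.
$$

The right side is largest when the trace $\lambda L$ is placed on the leading eigenvalues. The resulting bound on $b_L+\|T'\|$ vanishes at $L=0$ and is linear between consecutive integers.

For $k\ge2$ we have $\frac1{2k-1}\le\frac12\log\frac k{k-1}$. At an integer $L\ge1$, the bound is therefore at most

$$
\frac\lambda4+\frac\lambda\pi\Big(1+\frac12\log L\Big)=\frac\lambda{2\pi}\log\big(e^{2+\pi/2}L\big)\le\Theta(L).
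$$

Concavity of $\Theta$ extends this to all $L>0$. ∎
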